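# Generic Higher-Order Growth in Nonconvex Optimization and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which order of growth a generic linear perturbation guarantees for all members of a $d$-parameter family of nonconvex minimization problems on a compact subset of $\mathbb R^n$. Growth of order $m$ means here that the connected components of the set of $h$-optimal points have diameter $O(h^{1/m})$. For lower semicontinuous data that are Hölderian in the parameter, we obtain every order $m>3$ when $d=1$. For general $d$ we obtain every order $m>d+2$, provided Kakeya sets in $\mathbb R^{d+2}$ have full lower Minkowski dimension. No order below $d+2$ can be guaranteed. Conversely, for any fixed $k$, if the conclusion holds for all $d$ and all data of class $C^k$, then this form of the Kakeya conjecture holds in all dimensions. We also show that the upper Minkowski form of the conjecture holds in all dimensions if and only if, in all dimensions, the higher-order incident cones to a $C^k$ graph are empty at every point for almost every direction.

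**Key words.** genericity, growth conditions, higher-order tangent sets, Kakeya conjecture, parametric optimization

**AMS subject classifications.** 90C31, 90C26, 49J53, 28A78, 42B25

## 1. Introduction

Optimality conditions of order higher than two have a long history; see [17], [19] and their references. In [17] Penot introduced tangent sets that are not tied to a prescribed order, and he allowed orders that are not integers. This raises the question of how high an order one really needs.

For a single smooth or semialgebraic problem, order two suffices after a generic perturbation [18], [4]. In a family of problems, degenerate members cannot be avoided. They are described by singularity theory when the data are very smooth [8], [13]. Our purpose is to treat nonconvex families of limited smoothness.

We consider the problems
$$
(\mathcal P_{A,b,c})\qquad \text{minimize } f(x,Ax+b)-\langle c,x\rangle,\qquad x\in X,
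$$
where $X\subset\mathbb R^n$ is compact. The pair $(A,c)$ is chosen outside a null set, and then the parameter $b\in\mathbb R^d$ is *arbitrary*. We look for a bound $Ch^{1/m}$ on the diameters of the connected components of the set of $h$-optimal points. For a convex problem this is the usual growth condition of order $m$.

The answer is governed by a problem of harmonic analysis. A *Kakeya set* is a compact subset of $\mathbb R^N$ containing a segment of Euclidean length one in every direction. Two standard forms of the Kakeya conjecture are:

- $(\mathrm L_N)$ every Kakeya set in $\mathbb R^N$ has lower Minkowski dimension $N$;
- $(\mathrm U_N)$ every Kakeya set in $\mathbb R^N$ has upper Minkowski dimension $N$.

For lower semicontinuous data that are Hölderian in the second variable, we show that $(\mathrm L_{d+2})$ yields every order $m>d+2$, and that $d+2$ cannot be lowered. By the theorem of Wang and Zahl [20], the critical order for one-parameter families is therefore $3$. By a theorem of Katz and Zahl [10], two-parameter Lipschitzian families have a finite order. For data of class $C^{d+3}$ on a cube we obtain every order $m>d+2$ without any conjecture (section 4).

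Our main result is the converse (section 5). For any fixed $k\ge1$, generic growth of every order $m>d+2$, for all $d$ and all $C^k$ data, is *equivalent* to the validity of $(\mathrm L_N)$ for all $N$. This applies in particular to twice continuously differentiable problems in one variable.

There is a geometric counterpart (section 3). Penot observes that his higher-order incident cone is frequently empty. For the boundary of a convex body, its emptiness at all points for almost every direction is the theorem of Ewald, Larman, and Rogers [6]. We prove that the same assertion for $C^k$ graphs in all dimensions is equivalent to the validity of $(\mathrm U_N)$ for all $N$. Section 2 contains the tools, and section 6 deals with constraints and sensitivity.

We use the maximum norm on vectors and on the entries of matrices. Outer Lebesgue measure is denoted by $|\cdot|$. The letter $C$ stands for constants that do not depend on the small parameters. A *continuum* is a nonempty compact connected set. Throughout, $n,d,q\ge1$ and $N\ge2$.

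## 2. Unions of segments

The devices of this section (random translations, gluing of scales, products) are familiar in the study of Kakeya sets; compare [11], [12]. We prove the forms we need.

A *segment of slope $a\in\mathbb R^q$ over an interval $I$* is a set $\{(t,b+ta):t\in I\}$. We denote it by $L(a,b)$ when $I=[0,1]$. For $E\subset\mathbb R\times\mathbb R^q$ and $\xi\in\mathbb R^q$ we write $E+\xi$ for $E+(0,\xi)$, and we set
$$
E^\delta:=\{(t,z):\ \|z-z'\|<\delta\text{ for some }(t,z')\in E\}.
$$
If $E$ is a union of segments $L(a,b)$, then $E^\delta$ is relatively open in $[0,1]\times\mathbb R^q$. Taking a maximal $\delta$-separated subset of each slice, one sees that
$$
|E^{\lambda\delta}|\le C_{\lambda,q}|E^\delta|\qquad(\lambda\ge1). \tag{1}
$$
If the slopes lie in $[0,1]^q$ and $\delta\le1$, the ordinary $\delta$-neighborhood of $E$ has measure at most $3|E^{2\delta}|$.

**DEFINITION 1.** *For $\beta:[0,1]^q\to\mathbb R^q$ let $E(\beta):=\bigcup_aL(a,\beta(a))$. We set*
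$$
V_q(\delta):=\inf_\beta|E(\beta)^\delta|,\qquad
\overline\kappa_q:=\limsup_{\delta\to0_+}\frac{\log V_q(\delta)}{\log\delta},\qquad
\underline\kappa_q:=\liminf_{\delta\to0_+}\frac{\log V_q(\delta)}{\log\delta}.
$$

For every $\delta\le1$ there is a Borel map $\beta$ with values in $[0,1]^q$ such that
$$
|E(\beta)^\delta|\le CV_q(\delta). \tag{2}
$$
Indeed, by (1) a nearly optimal map can be made constant on the cells of a $\delta$-grid. Reducing its values modulo $\mathbb Z^q$ then multiplies the measure of each slice of $E(\beta)^\delta$ by at most $4^q$.

**LEMMA 2.** *Let $\Omega$ be a subset of a unit cube of $\mathbb R^q$, let $W\subset\mathbb R^{1+q}$ be measurable, and let $0<\eta\le\ell/4$. Suppose that for each $a\in\Omega$ there is a segment $L$ of slope $a$, over an interval of length $\ell$, with $L^\eta\subset W$. Then*
$$
|\Omega|\,V_q(\eta/\ell)\le C\log(\ell/\eta)\,\ell^{-q-1}|W|.
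$$

*Proof.* After a shear we may assume that $\Omega\subset[0,1]^q$ and that $\Omega$ is nonempty.

First let $E$ be a union of segments $L(a,b(a))$, $a\in\Omega$, let $\delta\le1/2$, and let $U$ be the $\delta$-neighborhood of $\Omega$. If $\tau$ is uniformly distributed in $[-2,2]^q$, a given point of $[0,1]^q$ belongs to $U+\tau$ with probability $4^{-q}|U|$. Hence some $J\le C\log(1/\delta)/|U|$ translates $U+\tau_i$ cover a $\delta$-net of $[0,1]^q$.

Every $a\in[0,1]^q$ is then within $2\delta$ of some $a'+\tau_i$ with $a'\in\Omega$. The set $L(a,b(a'))^\delta$ lies in the image of $E^{3\delta}$ under the shear $(t,z)\mapsto(t,z+t\tau_i)$. Thus $V_q(\delta)\le J|E^{3\delta}|$, and
$$
|\Omega|\,V_q(\delta)\le C\log(1/\delta)|E^\delta|. \tag{3}
$$

In the situation of the lemma, each interval of length $\ell$ contains an interval $I$ of the $\ell/2$-grid. Split $\Omega$ accordingly. Apply (3) to each part, after a translation and a homothety of ratio $2/\ell$, with $\delta=2\eta/\ell$. The right side is at most $C\log(\ell/\eta)\ell^{-q-1}|W\cap(I\times\mathbb R^q)|$. Summing over $I$ gives the result. ∎

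**PROPOSITION 3.** (a) *The infimum of the lower Minkowski dimensions of the Kakeya sets in $\mathbb R^{q+1}$ is $q+1-\overline\kappa_q$.*

(b) *Assertion $(\mathrm U_{q+1})$ holds if and only if $\underline\kappa_q=0$. If $0<D<\underline\kappa_q/4$, there is a bounded Borel map $\beta$ such that $|E(\beta)^\delta|\le C\delta^D$ for all $\delta\le1$.*

*Proof.* Let $W$ be the $\eta$-neighborhood of a Kakeya set. Lemma 2 with $\ell=(q+1)^{-1/2}$ gives $V_q(\eta)\le C\log(1/\eta)|W|$. So the lower and upper dimensions of this set are at least $q+1-\overline\kappa_q$ and $q+1-\underline\kappa_q$, respectively.

Conversely, take integers $Q_j\ge2$ and put $\rho_0:=1$, $\rho_j:=(Q_1\cdots Q_j)^{-1}$. Let $\beta_j$ be given by (2) for $\delta=1/Q_j$. Expand each $a\in[0,1]^q$, in a Borel way, as
$$
a=\sum_{j\ge1}\rho_{j-1}a_j,\qquad a_j\in\{0,1/Q_j,\dots,1-1/Q_j\}^q,
$$
and set $\beta(a):=\sum_j\rho_{j-1}\beta_j(a_j)$.

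There are $\rho_{j-1}^{-q}$ choices of $a_1,\dots,a_{j-1}$. For each choice, the corresponding sets $L(a,\beta(a))^{\rho_j}$ lie in the image of $E(\beta_j)^{5/Q_j}$ under an affine map with Jacobian $\rho_{j-1}^q$. Therefore
$$
|E(\beta)^{\rho_j}|\le CV_q(1/Q_j). \tag{4}
$$
A finite union of rotated copies of $\operatorname{cl}E(\beta)$ is a Kakeya set.

For (a), choose $1/Q_j$ realizing the upper limit in Definition 1, and decreasing so fast that $\log\rho_j/\log(1/Q_j)\to1$. For (b), choose $Q_j=2^{2^j}$. If $\rho_{j+1}\le\delta\le\rho_j$, then $\delta\ge Q_j^{-4}$, and (4) gives $|E(\beta)^\delta|\le CQ_j^{-4D}\le C\delta^D$. ∎

A failure of the conjecture in one dimension produces a large failure in high dimensions.

**LEMMA 4.** *If $r\ge1$ is an integer and $q'\ge rq$, then $\overline\kappa_{q'}\ge r\overline\kappa_q$ and $\underline\kappa_{q'}\ge r\underline\kappa_q$.*

*Proof.* Given $\beta$ on $[0,1]^q$, let $\sigma(t)$ be the measure of the slice of $E(\beta)^\delta$ at $t$. For $s\in[0,1/2]^r$ define
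$$
\beta_s(a_1,\dots,a_r,a'):=\bigl(2\beta(a_1)+2s_1a_1,\ \dots,\ 2\beta(a_r)+2s_ra_r,\ 0\bigr),
$$
where $a'\in[0,1]^{q'-rq}$. For $\delta\le1$, the slice of $E(\beta_s)^\delta$ at $t$ has measure at most $C\prod_i\sigma(s_i+t/2)$. Integrating in $t$ and averaging in $s$ gives $V_{q'}(\delta)\le CV_q(\delta)^r$. ∎

**LEMMA 5.** *Let $L=L(a,b)$ with $a\in[0,1]^q$, let $\delta\le1$, and let $\xi$ be uniformly distributed in a cube of side $\rho$. Then $L$ meets $E(\beta)^\delta+\xi$ with probability at most $C\rho^{-q}\delta^{-1}|E(\beta)^\delta|$.*

*Proof.* The slopes involved differ by at most $1$. So if the two sets meet, $L$ stays in $E(\beta)^{2\delta}+\xi$ over an interval of length $\delta$. The expected measure of the set of times at which $L$ lies in this set is at most $\rho^{-q}|E(\beta)^{2\delta}|$. Markov's inequality and (1) conclude the proof. ∎

## 3. Higher-order incident sets

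For a closed set $S\subset\mathbb R^N$, $x\in S$, $v\in\mathbb R^N$, and a real number $m>1$, consider the inner limits
$$
T^{m,i}(S,x,v):=\liminf_{t\to0_+}\frac{S-x-tv}{t^m},\qquad
T^{hi}(S,x,v):=\liminf_{(s,t)\to(0_+,0_+)}\frac{S-x-tv}{st}.
$$
The second one is the higher-order incident cone of [17]. It is nonempty if and only if $S$ contains a segment $[x,x+\varepsilon v]$ with $\varepsilon>0$. Indeed, if it is nonempty, then $\operatorname{dist}(x+tv,S)\le Cst$ for all small $s,t$, and one lets $s$ tend to $0$. Conversely, such a segment puts $0$ in both sets.

**THEOREM 6.** *Assume $(\mathrm U_N)$. Let $S\subset\mathbb R^N$ be the graph of a locally Lipschitzian function on $\mathbb R^{N-1}$, and let $m>N$. Then for almost every $v$ one has $T^{m,i}(S,x,v)=\varnothing$ for all $x\in S$.*

*Proof.* Suppose not. The exceptional vectors form a cone, and each of them satisfies $\operatorname{dist}(x+tv,S)=O(t^m)$ for some $x\in S$. We use a countable decomposition and, if necessary, a reflection of the first coordinate. This gives $R>0$ and a subset $\Omega$ of a unit cube of $\mathbb R^{N-1}$, with $|\Omega|>0$, such that each $a\in\Omega$ has a point $x$ satisfying
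$$
\|x\|\le R,\qquad \operatorname{dist}(x+t(1,a),S)\le Rt^m\quad(0\le t\le1/R).
$$

For small $\ell$ apply Lemma 2 with $\eta=\ell^m$, taking for $W$ a bounded part of the $(R+1)\ell^m$-neighborhood of $S$. Since $|W|\le C\ell^m$, we get
$$
V_{N-1}(\ell^{m-1})\le C\ell^{m-N}\log(1/\ell)
$$
for all small $\ell$. Thus $\underline\kappa_{N-1}>0$, contrary to Proposition 3. ∎

By [20], Theorem 6 is unconditional for $N=3$. The next example shows that $m>N$ cannot be replaced by $m\ge N$. We shall use it again in section 5.

*Example 1.* Let $P_d(t,z):=t^{d+2}+\sum_{r=1}^dz_rt^r$ on $\mathbb R\times\mathbb R^d$. Given $(a,c)\in\mathbb R^d\times\mathbb R$, put $\tau:=-a_d/(d+2)$. Matching the coefficients of $t,\dots,t^d$, one finds $b$ such that
$$
P_d(t,b+ta)-ct=(t-\tau)^{d+2}+\text{constant}. \tag{5}
$$
So the graph of $P_d$ has, at some point, a nonempty incident set of order $N=d+2$ in the direction $(1,a,c)$.

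We now show that thin Kakeya sets, if they exist, can be assembled into a smooth hypersurface. The hierarchical scheme recalls Whitney's counterexample to Sard's theorem in low smoothness [22]. Here whole families of segments replace points, and they are kept apart by random translations.

**PROPOSITION 7.** *Let $k\ge1$ and $\theta\ge2$ be integers. Suppose that a bounded Borel map $\beta:[0,1]^d\to\mathbb R^d$ satisfies $|E(\beta)^\delta|\le C\delta^D$ for all $\delta\le1$, where*
$$
D>1+d/\theta+\theta(k+1). \tag{6}
$$
*Then there is $f\in C^k(\mathbb R\times\mathbb R^d)$ such that, for each $(a,c)$ in a set of positive measure, some $b$ satisfies*
$$
f(t,b+ta)=ct\qquad\text{for all }t\in[0,1].
$$

*Proof.* Let $\rho_0$ be a small power of $1/2$. For $j\ge0$ set $\rho_{j+1}:=\rho_j^\theta$ and $\tau_j:=\rho_{j+1}^{k+1}$. For $c\in[0,\tau_0[$ let $I_j(c)$ be the half-open interval of the $\tau_j$-grid that contains $c$. These grids are nested.

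Attach to their intervals independent random vectors $\xi_I$, uniformly distributed in $[0,1]^d$, and put
$$
z_j(c):=\sum_{i=0}^j\rho_i\,\xi_{I_{i+1}(c)},\qquad z(c):=\lim_jz_j(c).
$$
Then $\|z(c)-z_j(c)\|\le2\rho_{j+1}$.

Call $(a,c)\in[0,1]^d\times[0,\tau_0[$ *free* if, for every $j\ge0$ and every $c'\in I_j(c)\setminus I_{j+1}(c)$,
$$
L(a,\beta(a)+z_j(c))\cap\bigl(E(\beta)^{5\rho_{j+1}}+z_j(c')\bigr)=\varnothing .
$$
For a given $j$ there are at most $\tau_{j+1}^{-1}$ distinct conditions. In each of them
$$
z_j(c')-z_j(c)=\rho_j\bigl(\xi_{I_{j+1}(c')}-\xi_{I_{j+1}(c)}\bigr).
$$
Conditionally on $\xi_{I_{j+1}(c)}$, this vector is uniform in a cube of side $\rho_j$. By Lemma 5, the probability that $(a,c)$ is not free is at most
$$
C\sum_j\tau_{j+1}^{-1}\rho_j^{-d}\rho_{j+1}^{D-1}
=C\sum_j\rho_{j+1}^{\,D-1-d/\theta-\theta(k+1)} .
$$
By (6) this is less than $1/2$ when $\rho_0$ is small. Freeness is a Borel condition. By Fubini's theorem we can therefore fix the $\xi_I$ so that the free pairs form a set of positive measure.

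Let $(a,c)$ and $(a',c')$ be free, with $c\ne c'$. Let $j$ be such that $c'\in I_j(c)\setminus I_{j+1}(c)$. At each time $t$, the segments $L(a,\beta(a)+z(c))$ and $L(a',\beta(a')+z(c'))$ are at distance at least $\rho_{j+1}$. Hence any points $p,p'$ on these two segments satisfy $\|p-p'\|\ge\rho_{j+1}/2$, and
$$
|c-c'|\le\tau_j\le(2\|p-p'\|)^{k+1}. \tag{7}
$$

Let $F$ be the union of the segments attached to the free pairs. Define $\Gamma:=c$ on the segment attached to $(a,c)$. By (7), $\Gamma$ is well defined and extends to $\operatorname{cl}F$ with
$$
|\Gamma(p)-\Gamma(p')|\le C\|p-p'\|^{k+1}.
$$
Thus $\Gamma$, with zero derivatives of orders $1,\dots,k$, is a Whitney jet of class $C^k$. It extends to a $C^k$ function on $\mathbb R^{1+d}$ by [21]. Take $f(t,z):=t\,\Gamma(t,z)$. ∎

**THEOREM 8.** *Fix an integer $k\ge1$. The following assertions are equivalent.*

(a) *$(\mathrm U_N)$ holds for all $N$.*

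(b) *The conclusion of Theorem 6 holds for all $N$, all locally Lipschitzian graphs $S\subset\mathbb R^N$, and all $m>N$.*

(c) *For all $N$ and every graph $S$ of a $C^k$ function on $\mathbb R^{N-1}$, almost every $v$ satisfies $T^{hi}(S,x,v)=\varnothing$ for all $x\in S$.*

*Proof.* Theorem 6 gives (a)⇒(b). The description of $T^{hi}$ by segments gives (b)⇒(c).

Suppose (a) fails. By Proposition 3 and Lemma 4, there is $\gamma>0$ such that for every large $d$ some bounded Borel map $\beta$ on $[0,1]^d$ satisfies $|E(\beta)^\delta|\le C\delta^{\gamma d}$ for all $\delta\le1$. Fix an integer $\theta\ge\max(2,2/\gamma)$. Then (6) holds with $D=\gamma d$ when $d$ is large. The graph given by Proposition 7 contains segments in the directions $(1,a,c)$ for a set of $(a,c)$ of positive measure. So (c) fails. ∎

## 4. Growth conditions

We return to $(\mathcal P_{A,b,c})$. For $\alpha\in\,]0,1]$ we use the following assumption.

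$(\mathrm H_\alpha)$ The set $X\subset\mathbb R^n$ is nonempty and compact. The function $f:X\times\mathbb R^d\to\mathbb R$ is lower semicontinuous. For each $R$ there is $C_R$ such that $|f(x,z)-f(x,z')|\le C_R\|z-z'\|^\alpha$ whenever $x\in X$ and $\|z\|,\|z'\|\le R$.

No continuity in $x$ is required. We write
$$
\varphi(x):=f(x,Ax+b)-\langle c,x\rangle,\qquad
S_h(A,b,c):=\{x\in X:\varphi(x)\le\min_X\varphi+h\}.
$$
When $(A,b,c)$ converges, $\varphi$ converges uniformly on $X$. Hence the optimal value is continuous and $S_h$ has a closed graph.

**DEFINITION 9.** *The data have* generic growth of order $m$ *if, for almost every $(A,c)$ and for every $R>0$, there is $C$ such that*
$$
\operatorname{diam}K\le Ch^{1/m}
$$
*whenever $\|b\|\le R$, $h\ge0$, and $K$ is a connected component of $S_h(A,b,c)$.*

If $X$ and $\varphi$ are convex, this estimate says that the solution $\bar x$ is unique and that $\varphi(x)\ge\varphi(\bar x)+C^{-m}\|x-\bar x\|^m$. In general one has to pass to components, since ties between distant solutions cannot be avoided. For instance, $f(x,z)=x^4+zx$ on $[-1,1]$ has two solutions whenever $A<0$ and $b=c$.

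Fix $R$. Let $\mathcal B_j(\ell,h)$ be the set of $(A,c)$ of norm at most $R$ with the following property: for some $b$ with $\|b\|\le R$, the set $S_h(A,b,c)$ contains a continuum of diameter at most $2\ell$ whose $j$th coordinate projection has length at least $\ell$. Since Hausdorff limits of continua are continua, $\mathcal B_j(\ell,h)$ is closed.

**LEMMA 10.** *Assume $(\mathrm H_\alpha)$. Suppose that for each $R$ and $j$ there is $\varepsilon>0$ such that $|\mathcal B_j(\ell,\ell^m)|\le C\ell^\varepsilon$ for all small $\ell=2^{-i}$. Then the data have generic growth of order $m$.*

*Proof.* Let $K$ be a continuum of diameter greater than $2\ell$, and let $x\in K$. By the boundary bumping theorem, the component of $x$ in $\{x'\in K:\|x'-x\|\le\ell\}$ contains a point at distance $\ell$ from $x$. It is thus a continuum of the kind used to define $\mathcal B_j$, for some $j$.

Now apply the Borel–Cantelli lemma. For almost every $(A,c)$ of norm at most $R$ and all large $i$, the components of $S_{2^{-im}}(A,b,c)$ have diameter at most $2^{1-i}$ whenever $\|b\|\le R$. Since $S_h$ increases with $h$ and $X$ is bounded, the estimate follows for all $h$. Finally let $R$ run through the integers. ∎

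**THEOREM 11.** *Assume $(\mathrm H_\alpha)$.*

(a) *If $\kappa:=\overline\kappa_{d+1}<\alpha$, the data have generic growth of every order*
$$
m>\frac{d+2-\kappa}{1-\kappa/\alpha}.
$$
*In particular, $(\mathrm L_{d+2})$ yields every order $m>d+2$.*

(b) *If $(\mathrm U_{d+2})$ holds, then for almost every $(A,c)$ the solution set $S_0(A,b,c)$ is totally disconnected for all $b$.*

*Proof.* It suffices to estimate $\mathcal B_1$. Write $x=(t,u)$, $c=(c_1,c')$, and $A=(a,A')$, where $a$ is the first column. Fix $(A',c')$ and set
$$
G(t,u,z):=f((t,u),z+A'u)-\langle c',u\rangle,\qquad
g(t,z):=\min\{G(t,u,z):(t,u)\in X\}. \tag{8}
$$
Here $t$ ranges over the first projection $X_1$ of $X$. The function $g$ is lower semicontinuous. It is $\alpha$-Hölderian in $z$ on bounded sets, uniformly in $t$.

If $(A,c)\in\mathcal B_1(\ell,h)$ and $w$ is the optimal value for the corresponding $b$, then
$$
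0\le g(t,b+ta)-c_1t-w\le h
$$
on an interval of length $\ell$. Let $L$ be the segment $t\mapsto(t,b+ta,w+tc_1)$ over this interval, and let $\eta:=h^{1/\alpha}$, with $0<h\le1$. Then $L^\eta$ is contained in
$$
W:=\{(t,z,s):\ t\in X_1,\ \|z\|\le C,\ |s-g(t,z)|\le Ch\},
$$
and $|W|\le Ch$.

Apply Lemma 2 to the slopes $(a,c_1)\in\mathbb R^{d+1}$ and integrate in $(A',c')$. For $\eta\le\ell/4$ we obtain
$$
|\mathcal B_1(\ell,h)|\le\frac{C\,h\log(\ell/\eta)}{\ell^{d+2}\,V_{d+1}(\eta/\ell)}. \tag{9}
$$

For (a), take $h=\ell^m$ and $\kappa'>\kappa$. Since $V_{d+1}(\delta)\ge\delta^{\kappa'}$ for small $\delta$, the right side of (9) is at most
$$
C\log(1/\ell)\,\ell^{\,m(1-\kappa'/\alpha)+\kappa'-d-2}.
$$
The exponent is positive when $\kappa'$ is close to $\kappa$, so Lemma 10 applies.

For (b), Proposition 3 gives a sequence of numbers $\delta\to0$ along which $V_{d+1}(\delta)\ge\delta^{\alpha/2}$. Keep $\ell$ fixed and take $h=(\ell\delta)^\alpha$ in (9). Since $\mathcal B_j(\ell,0)\subset\mathcal B_j(\ell,h)$, we get $|\mathcal B_j(\ell,0)|=0$. By the proof of Lemma 10, countably many such sets contain all exceptional pairs. ∎

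Kakeya sets have Hausdorff dimension $3$ in $\mathbb R^3$ [20], and at least $3.059$ in $\mathbb R^4$ [10]. The lower Minkowski dimension is at least the Hausdorff dimension. So Proposition 3 gives $\overline\kappa_2=0$ and $\overline\kappa_3\le0.941$, and we obtain the following unconditional statement.

**COROLLARY 12.** *Let $n$ be arbitrary. If $d=1$ and $(\mathrm H_\alpha)$ holds for some $\alpha$, the data have generic growth of every order $m>3$. If $d=2$ and $(\mathrm H_1)$ holds, they have generic growth of order $52$.*

The threshold $d+2$ cannot be lowered.

**PROPOSITION 13.** *For each $d$ there is a function $f$ on $\mathbb R\times\mathbb R^d$, with locally Lipschitzian gradient, that has generic growth of no order $m<d+2$ on $X=[0,1]$.*

*Proof.* Let $\ell_i:=\varepsilon/(i\log^2(i+1))$ for $i\ge1$. For small $\varepsilon$ we can choose disjoint intervals $[t_i-6\ell_i,t_i+6\ell_i]$ in $[0,1]$. Let $\lambda_i$ be the fractional part of $1+1/2+\dots+1/i$. Each $\lambda\in\,]0,1[$ satisfies $|\lambda-\lambda_i|\le1/i$ for infinitely many $i$. Put
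$$
p_i(t,\lambda):=2(t-t_i)^2+\lambda(t-t_i)^{d+1}.
$$
For $t,\lambda\in[0,1]$ this lies between $(t-t_i)^2$ and $3(t-t_i)^2$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Set $\chi_i(t):=\chi((t-t_i)/\ell_i)$ and
$$
f(t,z):=2t^2+\sum_{r=1}^dz_rt^r-\sum_j\chi_j(t)p_j(t,\lambda_j).
$$
The terms of the last sum have disjoint supports and uniformly bounded second derivatives, so $f$ has the stated regularity.

Let $a_d\in\,]0,1[$, and let $i$ satisfy $|a_d-\lambda_i|\le1/i$. Matching coefficients, we find $b$, bounded independently of $i$, such that up to an additive constant
$$
\varphi(t)=p_i(t,a_d)-\sum_j\chi_j(t)p_j(t,\lambda_j).
$$
On the support of $\chi_j$ with $j\ne i$ we have $p_j(t,\lambda_j)\le12\ell_j^2\le(t-t_i)^2$. Hence $\varphi\ge0$ outside the support of $\chi_i$. On that support $\varphi\ge-(2\ell_i)^{d+1}/i$, and on $[t_i-\ell_i,t_i+\ell_i]$ we have $\varphi\le\ell_i^{d+1}/i$.

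This last interval therefore lies in $S_{h_i}$ with $h_i:=C\ell_i^{d+1}/i$. Finally, $\ell_i/h_i^{1/m}\to\infty$ when $m<d+2$. ∎

No conjecture is needed when the smoothness increases with $d$. The next proof combines local polynomial approximation, as in Yomdin [23], with the Jacobian argument of Katz and Rogers [9].

**THEOREM 14.** *If $X=[0,1]^n$ and $f\in C^{d+3}(\mathbb R^n\times\mathbb R^d)$, the data have generic growth of every order $m>d+2$.*

*Proof.* We may assume that $m\le d+3$. Let $\ell=2^{-i}$ and $h=\ell^m$. We keep the notation of (8) and fix $A'$. A *cell* is a product $I\times U\times Z$, where

- $I\subset[0,1]$ is an interval of the $\ell/2$-grid;
- $U$ is the trace on $[0,1]^{n-1}$ of a closed cube of radius $3\ell$ centered in $\ell\mathbb Z^{n-1}\cap[0,1]^{n-1}$;
- $Z$ is a closed cube of radius $C\ell$ centered in a fixed bounded part of $\ell\mathbb Z^d$.

Let $(A,c)\in\mathcal B_1(\ell,h)$, with parameter $b$, optimal value $w$, and continuum $K$. We associate with it a cell such that the first projection of $K$ contains $I$, its $u$-projection lies in $U$, and $b+Ia\subset Z$.

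Fix a cell and $c'$. Let $\tilde g(t,z)$ be the minimum over $u\in U$ of the Taylor polynomial of degree $d+2$ of $G$ at a point of the cell. The Taylor error is at most $C\ell^{d+3}\le Ch$. So the pairs associated with this cell satisfy
$$
b+ta\in Z,\qquad |\tilde g(t,b+ta)-w-tc_1|\le Ch\qquad(t\in I). \tag{10}
$$

Let $\Omega$ be the set of $(a,c_1)$ for which some $(b,w)$ satisfies (10). By quantifier elimination and semialgebraic choice [1], $\Omega$ and a selection $\Lambda:(a,c_1)\mapsto(b,w)$ are semialgebraic, with complexity bounded in terms of $n$ and $d$. The map $\Lambda$ is of class $C^1$ on an open subset of full measure in $\Omega$.

For $t\in I$, the map $\Lambda+t\,\mathrm{Id}$ takes its values in a set of measure at most $C\ell^dh$. Its fibers have a bounded number of isolated points. The area formula gives
$$
\int_\Omega|\det(\Lambda'+t\,\mathrm{Id})|\le C\ell^dh .
$$
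The determinant is a monic polynomial of degree $d+1$ in $t$, so the mean of its absolute value over $I$ is at least $\ell^{d+1}/C$. Thus $|\Omega|\le Ch/\ell$.

It remains to integrate in $c'$. Suppose the $r$th coordinate of the center defining $U$ lies in $[4\ell,1-4\ell]$. A point of $K$ over $I$ can then be moved by $\pm\ell$ in the coordinate $u_r$ without leaving $X$. Since it is $h$-optimal and $h\le\ell^2$, we have $|\partial\varphi/\partial u_r|\le C\ell$ at that point. This confines $c'_r$ to an interval of length $C\ell$ determined by the cell and $A'$.

There are at most eight other values of the $r$th coordinate of the center. Hence, for fixed $(I,Z)$, the measures of the sets of admissible $c'$ have a sum over $U$ that is bounded by a constant. There are at most $C\ell^{-d-1}$ pairs $(I,Z)$. Integrating in $A'$, we get $|\mathcal B_1(\ell,h)|\le Ch/\ell^{d+2}$, and Lemma 10 applies. ∎

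For rough data and arbitrary $d$, a weaker form of Theorem 11(b) is unconditional. We use a theorem of Bourgain [2], in the form given by Oberlin [14]. If $4\le j<N$ and $2^{j-1}+j>N$, the maximal $j$-plane transform is bounded from $L^p$ of a ball of $\mathbb R^N$ to $L^p$ of the Grassmannian, for some finite $p$. Consequently, given a null Borel set, almost every $j$-dimensional subspace has the property that all its translates meet that set in $j$-dimensional measure zero.

**PROPOSITION 15.** *Assume $(\mathrm H_\alpha)$, and let $j\ge4$ be an integer with $2^{j-1}>d+1$. For almost every $(A,c)$, the set $S_0(A,b,c)$ has topological dimension less than $j$ for all $b$.*

*Proof.* We may assume that $n\ge j$. Keep $j$ coordinates of $x$ and minimize over the others, as in (8). The graph of the resulting function is a null Borel subset of $\mathbb R^{j+d+1}$. The $j$ corresponding columns of $(A,c)$ form a chart of the Grassmannian.

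The quoted theorem and Fubini's theorem show that, for almost every $(A,c)$ and all $b$, every coordinate projection of $S_0(A,b,c)$ to $\mathbb R^j$ is null. Fubini's theorem applies because the pairs for which such a projection has measure at least $1/R$, for some $\|b\|\le R$, form a closed set.

It follows that almost every translate of $S_0(A,b,c)$ consists of points with at most $j-1$ rational coordinates. The set of all such points has topological dimension $j-1$ [7]. ∎

## 5. Equivalence with the Kakeya conjecture

A failure of $(\mathrm L_N)$ provides thin sets only along a sequence of scales, so Proposition 7 does not apply. We use instead the degenerate minima of Example 1, and we flatten them with perturbations carried by thin sets.

**PROPOSITION 16.** *Let $\overline\kappa_q>D>2$, let $s\ge2$ be even, and let $k$ be an integer with $1\le k\le s+1$. There is $f\in C^k(\mathbb R\times\mathbb R^{s+q})$ that has, on $X=[0,1]$, generic growth of no order*
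$$
m<m_0:=\frac{(s+2)(D-2)}{k+1}.
$$

*Proof.* By (2) there are numbers $\delta_j\to0$ and Borel maps $\beta_j:[0,1]^q\to[0,1]^q$ with $|E(\beta_j)^{\delta_j}|\le\delta_j^D$. Passing to a subsequence, we may assume that $\sum_j\delta_j$ is as small as we wish. Put
$$
M_j:=\lceil\delta_j^{2-D}\rceil,\qquad \ell_j:=\delta_j^{(k+1)/(s+2)}\ge\delta_j .
$$

*Separating the segments.* Take independent vectors $\xi_{j,i}$, $0\le i<M_j$, uniformly distributed in $[0,1]^q$. For $a\in[0,1]^q$, call the segment
$$
L_{j,i}(a):=L(a,\beta_j(a)+\xi_{j,i})
$$
*free* if it misses $E(\beta_{j'})^{\delta_{j'}}+\xi_{j',i'}$ for all $(j',i')\ne(j,i)$. By Lemma 5 it fails to be free with probability at most
$$
C\sum_{j'}M_{j'}\delta_{j'}^{D-1}\le2C\sum_{j'}\delta_{j'}\le\frac12 .
$$

Call $(\tau,a)\in[0,1[\,\times[0,1]^q$ *$j$-good* if $L_{j,i}(a)$ is free for $i=\lfloor M_j\tau\rfloor$. Each pair is $j$-good with probability at least $1/2$. Hence it is $j$-good for infinitely many $j$ with probability at least $1/2$. By Fubini's theorem we can fix the $\xi_{j,i}$ so that this happens for all pairs in a set $\mathcal G$ of positive measure.

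*Constructing the function.* Let $F_{j,i}$ be the union of the free segments $L_{j,i}(a)$. Every free segment with another index $(j',i')$ is at distance at least $\delta_j/2$ from $F_{j,i}$.

By mollification, choose smooth functions $\chi_{j,i}$ that equal $1$ on $F_{j,i}$, are supported in its $\delta_j/5$-neighborhood, and have derivatives of order $r\le k$ bounded by $C\delta_j^{-r}$. For fixed $j$ their supports are disjoint. Each of them vanishes on all free segments with another index.

Let $\zeta$ be smooth with compact support, with $0\le\zeta(u)\le u^{s+2}$ on $\mathbb R$ and $\zeta(u)=u^{s+2}$ on $[-1,1]$. Set
$$
H_j(t,z):=\sum_i\chi_{j,i}(t,z)\,\ell_j^{s+2}\,\zeta\Bigl(\frac{t-i/M_j}{\ell_j}\Bigr).
$$
Then $\|H_j\|_{C^k}\le C\ell_j^{s+2}\delta_j^{-k}=C\delta_j$. Therefore
$$
f(t,y,z):=P_s(t,y)-\sum_jH_j(t,z),\qquad (y,z)\in\mathbb R^s\times\mathbb R^q,
$$
is of class $C^k$.

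*Failure of growth.* Let $A=(a',a)\in\mathbb R^s\times\mathbb R^q$ and $c\in\mathbb R$. Suppose that $(\tau,a)\in\mathcal G$, where $\tau:=-a'_s/(s+2)$. Such pairs $(A,c)$ form a set of positive measure.

Let $(\tau,a)$ be $j$-good, and put $i=\lfloor M_j\tau\rfloor$ and $t_0=i/M_j$. Choose $b=(b',\beta_j(a)+\xi_{j,i})$, where $b'$ is given by (5) for $P_s$. These parameters are bounded independently of $j$. Up to an additive constant we have, on all of $[0,1]$,
$$
\varphi(t)=(t-\tau)^{s+2}-\ell_j^{s+2}\zeta\bigl((t-t_0)/\ell_j\bigr).
$$
Replacing $\tau$ by $t_0$ changes this function by at most $(s+2)/M_j$. The function so obtained is nonnegative and vanishes for $|t-t_0|\le\ell_j$. Hence $S_{h_j}(A,b,c)$ contains an interval of length $\ell_j$, where
$$
h_j:=2(s+2)/M_j\le C\delta_j^{D-2}=C\ell_j^{m_0}.
$$
This occurs for infinitely many $j$, which excludes every order $m<m_0$. ∎

**THEOREM 17.** *Fix an integer $k\ge1$. The following assertions are equivalent.*

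(a) *$(\mathrm L_N)$ holds for all $N$.*

(b) *For all $n,d,\alpha$, data satisfying $(\mathrm H_\alpha)$ have generic growth of every order $m>d+2$.*

(c) *For all $d$, every $f\in C^k(\mathbb R\times\mathbb R^d)$ has generic growth of every order $m>d+2$ on $X=[0,1]$.*

*If they fail, there is $\gamma>0$ with the following property. For all large $d$ and every integer $r$ with $1\le r\le\gamma d$, some $f\in C^r(\mathbb R\times\mathbb R^d)$ does not have generic growth of order $\gamma d^2/r$ on $[0,1]$.*

*Proof.* Theorem 11 gives (a)⇒(b), and (b)⇒(c) is clear.

If (a) fails, Proposition 3 and Lemma 4 give $\gamma_0>0$ such that $\overline\kappa_q>\gamma_0q$ for all large $q$. Apply Proposition 16 with smoothness $r$ and
$$
s=2\lfloor d/4\rfloor,\qquad q=d-s,\qquad D=\gamma_0q.
$$
This proves the last assertion. With $r=k$ it contradicts (c), since $\gamma d^2/k>d+2$ for large $d$. ∎

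*Remark.* Let $r(d)$ be the least integer $r\ge1$ such that all $C^r$ data on cubes $[0,1]^n$ have generic growth of every order $m>d+2$. Theorem 14 gives $r(d)\le d+3$. Theorem 17 leaves only two possibilities. If $(\mathrm L_N)$ holds for all $N$, then $r(d)=1$ for all $d$. Otherwise $r(d)\ge\gamma d/2$ for all large $d$. So any sublinear bound on $r(d)$ would prove $(\mathrm L_N)$ for all $N$.

There is also a qualitative equivalence.

**COROLLARY 18.** *Fix $k\ge1$. Assertion $(\mathrm U_N)$ holds for all $N$ if and only if, for all $d$, all $f\in C^k(\mathbb R\times\mathbb R^d)$, and almost every $(A,c)$, none of the problems $(\mathcal P_{A,b,c})$ on $[0,1]$ has a nondegenerate interval of solutions.*

*Proof.* One implication is Theorem 11(b). If some $(\mathrm U_N)$ fails, the proof of Theorem 8 shows that Proposition 7 applies for large $d$. For a set of $(A,c)$ of positive measure, some $b$ then makes every point of $[0,1]$ optimal. ∎

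## 6. Application to mathematical programming

Componentwise growth gives Hölderian persistence of solutions under arbitrary uniform perturbations.

**PROPOSITION 19.** *Assume $(\mathrm H_\alpha)$, and let $(A,b,c)$ satisfy the estimate of Definition 9 with constant $C>0$. Let $\psi$ be lower semicontinuous with $|\psi-\varphi|\le\varepsilon$ on $X$, where $\varepsilon>0$. Then every minimizer $\bar x$ of $\varphi$ on $X$ is within $2C(3\varepsilon)^{1/m}$ of a local minimizer of $\psi$ on $X$.*

*Proof.* In the compact space $S_{3\varepsilon}$, the component of $\bar x$ has a basis of neighborhoods that are both open and closed. Choose such a neighborhood $U$ within the stated distance of $\bar x$, and let $x'$ minimize $\psi$ on $U$. Then $\psi(x')\le\min\varphi+\varepsilon$.

A point of $X$ close to $x'$ either belongs to $U$ or lies outside $S_{3\varepsilon}$. In the second case $\psi>\min\varphi+2\varepsilon$ at that point. So $x'$ is a local minimizer. ∎

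We now consider a parametric version of the program studied in [17, section 5]:
$$
(\mathcal Q_{A,b,c})\qquad\text{minimize }\varphi(x)\quad\text{over}\quad F:=\{x\in B:\ g(x,Ax+b)\in Y\}.
$$
Here $B\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ are arbitrary nonempty closed sets, and $f,g$ are locally Lipschitzian on $\mathbb R^n\times\mathbb R^d$. We call $\bar x\in F$ *qualified* if, for some $\mu>0$ and all $x\in B$ near $\bar x$,
$$
\operatorname{dist}(x,F)\le\mu\operatorname{dist}(g(x,Ax+b),Y).
$$
When $g$ is of class $C^1$ and $B,Y$ are convex, this follows from Robinson's condition.

**THEOREM 20.** *Suppose that $d=1$ and $m>3$, or that $d=2$ and $m\ge52$, or that $(\mathrm L_{d+2})$ holds and $m>d+2$. For almost every $(A,c)$, every $b$, and every qualified local solution $\bar x$ of $(\mathcal Q_{A,b,c})$, there are $\sigma,\rho>0$ such that every continuous arc $x:[0,1]\to F$ with $x(0)=\bar x$ satisfies*
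$$
\max_{0\le t\le1}\varphi(x(t))\ \ge\ \varphi(\bar x)+\sigma\min\{\rho,\|x(1)-\bar x\|\}^m .
$$

*Proof.* For each positive integer $M$ and each closed ball $U$ with rational center and radius that meets $B$, apply Theorem 11 or Corollary 12 to
$$
f_M:=f+M\operatorname{dist}(g,Y)\qquad\text{on }X:=B\cap U.
$$
Discard the countably many exceptional sets.

Let $\bar x$ be a qualified local solution, and let $\lambda$ be a Lipschitz constant of $\varphi$ near $\bar x$. Comparing $x\in B$ near $\bar x$ with a nearest point of $F$, we get
$$
\varphi(\bar x)\le\varphi(x)+\lambda\mu\operatorname{dist}(g(x,Ax+b),Y).
$$
So $\bar x$ solves the penalized problem for some $M$ and some $U$ containing a closed ball of radius $\rho>0$ around $\bar x$.

Stop the arc when its distance from $\bar x$ first reaches $r:=\min\{\rho,\|x(1)-\bar x\|\}$. Its image is then a connected set of $h$-optimal points of the penalized problem, with $h:=\max_t\varphi(x(t))-\varphi(\bar x)$. Hence $r\le Ch^{1/m}$. ∎

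## 7. Conclusion

We close with a comparison with earlier work. The genericity theorems of [18], [15], [5], [4] concern one problem at a time, whereas our conclusions hold for all values of $b$ simultaneously.

Statements of the latter kind are classical in two settings. For $C^\infty$ data one has Mather's theorem on generic projections [13], and Theorem 14 is a quantitative result in its spirit. For convex bodies, the theorems of Ewald, Larman, and Rogers [6] and Zalgaller [24] show that supporting flats of almost every direction touch at a single point. Pavlica and Zajíček [16] relate these theorems to differences of convex functions. The classical two-dimensional Kakeya theorem is due to Davies [3], and the semialgebraic estimate closest to ours is that of Katz and Rogers [9].

Corollary 12 owes its strength to [20] and [10]. To our knowledge, the converse constructions of Propositions 7 and 16, and the resulting equivalences, are new. They show that replacing convexity by a fixed finite degree of smoothness, in all dimensions, is exactly as hard as the Minkowski forms of the Kakeya conjecture.

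Some questions remain. We do not decide whether generic growth holds at the endpoint $m=d+2$. For Lipschitzian data with $d\ge2$, the threshold $d+2$ is conditional on $(\mathrm L_{d+2})$. Finally, Lemma 4 increases the dimension, so our equivalences concern all dimensions at once. We do not know whether they hold in each dimension separately.
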